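\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\wh}{\widehat}
\newcommand{\mR}{\mathbb R}
\newcommand{\mL}{\mathcal L}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\hSe}{\wh\Sigma_{\varepsilon}}
\newcommand{\Sx}{\Sigma_{xx}}
\newcommand{\hSx}{\wh\Sigma_{xx}}
\newcommand{\hSxe}{\wh\Sigma_{x\varepsilon}}
\newcommand{\hT}{\wh\Theta}
\newcommand{\Csub}{C_{\mathrm{sub}}}

\begin{document}

\begin{center}
{\large\bf Feasible and Oracle Estimators in Auxiliary Learning:\\[2pt] A Short Proof of the Convergence Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Auxiliary learning estimates a primary regression coefficient with the help of $K$ further responses, observed on the same $N$ subjects and the same $p$ covariates. For a coefficient matrix of known rank $d\le K$, Yan, Wang, Xia and Wang (2025) combine the $K+1$ least squares estimators with an estimated weight. Their main theorem bounds the distance to the oracle combination by a multiple of $\sqrt{(K+d)/N}+p/N$. In this work, we give a short and self-contained proof of that theorem. An exact identity splits the distance into two terms, and each term is bounded in a few lines. The same argument gives a multiple of $\sqrt{(d+t)/N}+p/N$ with probability at least $1-4e^{-t}$ for every $0\le t\le p$. The original theorem is the case $t=K$. We assume independent and identically distributed sub-Gaussian data, noise uncorrelated with the covariates, covariance eigenvalues and nonzero coefficient singular values bounded away from zero and infinity, and $K<p\le cN$ for a small constant $c$.

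\vspace{6pt}
\noindent{\it Key words and phrases:} Auxiliary Learning, Low-Rank Regression, Ordinary Least Squares Estimator, Weighted Estimator.
\end{quotation}

\section{INTRODUCTION}

In many regression problems, features are cheap and subjects are expensive. With $p$ features and $N$ subjects, the ordinary least squares (OLS) estimator has an error of order $\sqrt{p/N}$, which can be too large for practical use. However, the same subjects often carry further responses that are related to the one of interest. Auxiliary learning uses these responses to improve the primary estimate.

The related literature has two main streams. The first trains all tasks together through a combined loss function \citep{liebel2018,navon2020}. \citet{liu2026} recently derived error bounds for weighted losses in Gaussian linear regression and in linear neural networks. The second exploits a low-rank coefficient matrix, an idea that goes back to reduced-rank regression \citep{anderson1951,izenman1975}. Along this line, \citet{yan2025} proposed a weighted sum of the OLS estimators of one primary task and $K$ auxiliary tasks. The best weight depends on unknown parameters and defines an ORACLE estimator. Its plug-in version defines a FEASIBLE estimator. Under conditions (C1)--(C4) below, their Theorem~1 states that the two estimators differ by at most a multiple of $\sqrt{(K+d)/N}+p/N$ with probability at least $1-C_2\exp(-K)$, where $d$ is the rank. This is of smaller order than the error $\sqrt{p/N}$ of the OLS estimators from which the weight is computed.

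In this work, we prove that theorem by an elementary argument. The plug-in weight involves estimated eigenvectors, an estimated covariance matrix and a matrix inverse, and the natural approach is to perturb each of them in turn. We avoid this by using one exact identity, which writes the difference of the two estimators as a sum of two terms. The first term is controlled by applying the estimated coefficient matrix to a single fixed vector. The second is a product of two errors, so the crude bound $\sqrt{p/N}$ on each factor is enough. Consequently, we need no alignment of estimated and true eigenvectors, no subspace perturbation theorem, and no expansion of an inverse matrix. Beyond basic linear algebra and probability, the only quoted result is Weyl's inequality. The one concentration bound that we use is proved in full. Under the same conditions, the argument also removes $K$ from the rate in probability.

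The ingredients have classical sources. The weight is the null-space solution of an equality-constrained least squares problem, and our identity is in the spirit of the perturbation theory for such problems \citep{wedin1973,cox1999}. Inequality \eqref{eq:z} is the elementary one-vector case of the residual bound of \citet{davis1970}. Treating the linear and quadratic noise terms of a Gram matrix separately is familiar from \citet{cai2018}, and product-form remainders from \citet{chernozhukov2018}. The closest recent idea is the column-wise perturbation bound of \citet{liu2026}, obtained for a different estimator, in which one noise vector is also projected onto the signal space. Lemma~\ref{lem} and its proof are standard \citep{vershynin2018}. The only earlier proof of the theorem that we know of is in Appendix~B of the supplement to \citet{yan2025}, supported by the lemmas of its Appendix~C. We have not seen the text of those two appendices. We therefore use nothing from them and make no step-by-step comparison.

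We proceed as follows. Section~2 describes the model, the identity and the convergence rate. Section~3 offers some closing comments. Appendices A--C contain the complete proof.

\section{THE ESTIMATION THEORY}

\subsection{The Model Setup}

For subject $1\le i\le N$, let $X_i\in\mR^p$ be the covariate vector. Let $Y_i\in\mR^{K+1}$ list the primary response followed by the $K$ auxiliary responses. The linear regression model is
\begin{equation}\label{eq:model}
Y_i=B^\top X_i+\varepsilon_i,\qquad E(\varepsilon_i)=0,\qquad E(X_i\varepsilon_i^\top)=0,
\end{equation}
where $B=(\beta^{(0)},\dots,\beta^{(K)})\in\mR^{p\times(K+1)}$ and $\beta^{(0)}$ is the parameter of interest. The last equation in \eqref{eq:model} says that $B$ is the population least squares coefficient. It holds for the independent errors of \citet{yan2025}, and it also holds whenever $E(\varepsilon_i\mid X_i)=0$. Write $\Sx=E(X_iX_i^\top)$, $\Se=E(\varepsilon_i\varepsilon_i^\top)$ and $\hSx=N^{-1}\sum_{i}X_iX_i^\top$. The OLS estimator and the residual covariance matrix are
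\[
\wh B=\hSx^{-1}\,\frac1N\sum_{i=1}^N X_iY_i^\top,
\qquad
\hSe=\frac1N\sum_{i=1}^N (Y_i-\wh B^\top X_i)(Y_i-\wh B^\top X_i)^\top .
\]

\subsection{A Weighted Estimator}

We recall the construction of \citet{yan2025}. Suppose that $B$ has known rank $d$ with $1\le d\le K$. Let the columns of $\Theta$ be an orthonormal basis of the null space of $B$. Let $\wh\lambda_1\ge\dots\ge\wh\lambda_{K+1}$ be the eigenvalues of $\wh B^\top\wh B$, with any orthonormal choice of eigenvectors $\wh\nu_1,\dots,\wh\nu_{K+1}$, and set $\hT=(\wh\nu_{d+1},\dots,\wh\nu_{K+1})$. With $e_1=(1,0,\dots,0)^\top\in\mR^{K+1}$, the optimal weight and its estimator are
\begin{align}
w^*&=e_1-\Theta(\Theta^\top\Se\Theta)^{-1}\Theta^\top\Se e_1,\label{eq:w}\\
\wh w^*&=Me_1,\qquad\text{where } M=I-\hT(\hT^\top\hSe\hT)^{-1}\hT^\top\hSe.\label{eq:what}
\end{align}
The ORACLE estimator is $\wh\beta_{w^*}=\wh Bw^*$, and the FEASIBLE estimator is $\wh\beta_{\wh w^*}=\wh B\wh w^*$.

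To compare them, define the nonrandom vector $v=e_1-w^*$. Let $z=v-\hT\hT^\top v$ be its projection onto the span of $\wh\nu_1,\dots,\wh\nu_d$. Whenever the inverses above exist, we have
\begin{equation}\label{eq:id}
\wh\beta_{\wh w^*}-\wh\beta_{w^*}
=\wh BMz-\big(\wh B\hT\big)\big(\hT^\top\hSe\hT\big)^{-1}\big(\hT^\top\hSe w^*\big).
\end{equation}
Appendix A.1 verifies this identity.

\medskip
\noindent{\bf Remark 1.} The population versions of $z$, $\wh B\hT$ and $\hT^\top\hSe w^*$ are all zero. The second term of \eqref{eq:id} thus contains two small factors, which is why it is of order at most $p/N$. Only $z$ needs a finer bound, and $z$ depends on a single direction $v$.

\subsection{Convergence Rate}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a random vector $V$, let $\|V\|_{\psi_2}=\sup_{\|u\|=1}\inf\{s>0:E\exp((u^\top V)^2/s^2)\le2\}$. The conditions below are those of \citet{yan2025}. The constants $\Csub$ and $0<\tau_{\min}\le\tau_{\max}<\infty$ do not depend on $(N,p,K,d)$.
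\begin{itemize}
\item[(C1)] {\sc (Tails)} The vectors $V_i=(X_i^\top,\varepsilon_i^\top)^\top$ are independent and identically distributed, and $\|V_i\|_{\psi_2}\le\Csub$.
\item[(C2)] {\sc (Covariances)} All eigenvalues of $\Sx$ and $\Se$ lie in $[\tau_{\min},\tau_{\max}]$.
\item[(C3)] {\sc (Signal)} The matrix $B$ has rank $d\le K$, and the $d$ nonzero eigenvalues of $B^\top B$ lie in $[\tau_{\min},\tau_{\max}]$.
\item[(C4)] {\sc (Dimensions)} As $N\to\infty$, both $K$ and $p$ diverge, while $K/p\to0$ and $p/N\to0$.
\end{itemize}
Condition (C1) is needed only for Lemma~\ref{lem}. Condition (C2) keeps the inverse matrices bounded, and Condition (C3) separates $\wh\lambda_d$ from zero. Condition (C4) serves only to ensure that $K<p$ and that $p/N$ is small, so we first state a finite-sample result.

\begin{theorem}\label{thm}
Assume model \eqref{eq:model} and conditions (C1)--(C3). There are constants $c,C_1>0$, depending only on $(\Csub,\tau_{\min},\tau_{\max})$, with the following property. If $K<p\le cN$ and $0\le t\le p$, then with probability at least $1-4e^{-t}$ both estimators are well defined and
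\[
\big\|\wh\beta_{\wh w^*}-\wh\beta_{w^*}\big\|\le C_1\left\{\sqrt{\frac{d+t}{N}}+\frac pN\right\}.
\]
\end{theorem}

\noindent
Appendix B proves Theorem~\ref{thm}. Under (C4), the inequalities $K<p\le cN$ hold for all $N$ beyond some $N_0$, and we may take $t=K$. This gives Theorem~1 of \citet{yan2025} in full, with $C_2=4$.

\begin{corollary}\label{cor}
Assume model \eqref{eq:model} and conditions (C1)--(C4). For all $N>N_0$, with probability at least $1-4\exp(-K)$,
\[
\big\|\wh\beta_{\wh w^*}-\wh\beta_{w^*}\big\|\le C_1\left\{\sqrt{\frac{K+d}{N}}+\frac pN\right\}.
\]
\end{corollary}

\noindent
Taking $t$ to be a large constant instead shows that, under the same conditions, $\|\wh\beta_{\wh w^*}-\wh\beta_{w^*}\|=O_p(\sqrt{d/N}+p/N)$. This is of smaller order than the bound in Corollary~\ref{cor} when $d=o(K)$ and $p^2=o(KN)$.

\section{CONCLUDING REMARKS}

We have derived the convergence rate of \citet{yan2025} from one identity and two applications of one concentration bound. The proof also explains the two terms of the rate. The square-root term comes from a sample mean in a $d$-dimensional space, and every other contribution is a product of two errors of order $\sqrt{p/N}$.

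Two topics remain outside this work. First, the rank is taken as known and the model is linear. It would be useful to treat an estimated rank and generalized linear models. Second, our bound is not $o(N^{-1/2})$, so it does not by itself transfer a $\sqrt N$-scale limit law from the ORACLE estimator to the FEASIBLE one. The asymptotic normality stated in Corollary~1 of \citet{yan2025} is a separate assertion, which we neither use nor claim.

\appendix

\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix A: Verification Details}

Throughout the appendices, $f\lesssim g$ means $f\le Cg$ for a constant $C$ that depends only on $(\Csub,\tau_{\min},\tau_{\max})$.

\subsection*{Appendix A.1: Verification of the identity \eqref{eq:id}}

By \eqref{eq:what}, $M\hT=0$. Since $e_1=w^*+z+\hT\hT^\top v$, it follows that $\wh w^*=Me_1=Mw^*+Mz$. Hence $\wh B(\wh w^*-w^*)=\wh BMz-\wh B(I-M)w^*$, which is \eqref{eq:id}.

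\subsection*{Appendix A.2: Properties of $w^*$}

By \eqref{eq:w} and (C2), $v$ lies in the column space of $\Theta$ and $\|v\|\le\tau_{\max}/\tau_{\min}$. Equation \eqref{eq:w} also gives $\Theta^\top\Se w^*=0$, so $\Se w^*$ is orthogonal to the null space of $B$. Therefore $\Se w^*=B^\top a$ for some $a$ in the column space of $B$. For such a vector, (C3) gives $\|B^\top a\|\ge\tau_{\min}^{1/2}\|a\|$. In summary,
\begin{equation}\label{eq:pop}
Bv=0,\qquad \Se w^*=B^\top a,\qquad \|v\|+\|w^*\|+\|a\|\lesssim1.
\end{equation}

\setcounter{section}{2}\setcounter{equation}{0}
\section*{Appendix B: Proof of Theorem \ref{thm}}

Write $D=\wh B-B$, $\eta=\sqrt{p/N}$ and $\delta=\sqrt{(d+t)/N}$. We must show that \eqref{eq:id} has norm $\lesssim\delta+\eta^2$. We take $c\le1/7$, and small enough for the eigenvalue bounds below. This is possible because $\eta^2\le c$ and no implicit constant depends on $c$.

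\medskip
{\sc Step 1 (The sampling errors).} Let
\[
\wh S=\frac1N\sum_{i=1}^NV_iV_i^\top=\begin{pmatrix}\hSx&\hSxe\\ \hSxe^\top&\wh\Sigma_{\varepsilon\varepsilon}\end{pmatrix},
\qquad
S=E(\wh S)=\begin{pmatrix}\Sx&0\\0&\Se\end{pmatrix}.
\]
Apply Lemma~\ref{lem} of Appendix C to two subspaces. The first is $\mR^{p+K+1}$, of dimension at most $2p$. The second is the product of the column space of $\Sx^{-1}B$ with the span of $v$, of dimension at most $d+1$. In it we take $x=(\Sx^{-1}Bu,0)$ and $y=(0,v)$, with $u$ ranging over the unit vectors. With probability at least $1-4e^{-t}$, we obtain
\begin{equation}\label{eq:event}
\|\wh S-S\|\lesssim\eta,\qquad \|B^\top\Sx^{-1}\hSxe v\|\lesssim\delta.
\end{equation}
The rest of the proof is deterministic on this event. By the first bound, $\lambda_{\min}(\hSx)\ge\tau_{\min}/2$ and $\|\hSxe\|\lesssim\eta$. The normal equations $\hSx D=\hSxe$ give
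\[
\hSe=\wh\Sigma_{\varepsilon\varepsilon}-\hSxe^\top D,
\qquad
D=\Sx^{-1}\hSxe-\Sx^{-1}(\hSx-\Sx)D.
\]
These equations and \eqref{eq:event} yield, in turn,
\begin{equation}\label{eq:three}
\|D\|\lesssim\eta,\qquad \|\hSe-\Se\|\lesssim\eta,\qquad \|B^\top Dv\|\lesssim\delta+\eta^2.
\end{equation}
In particular, $\lambda_{\min}(\hSe)\ge\tau_{\min}/2$. Thus $(\hT^\top\hSe\hT)^{-1}$ exists, and this matrix, $M$ and $\wh B$ all have norm $\lesssim1$.

Weyl's inequality states that the $j$-th largest singular values of $B+D$ and $B$ differ by at most $\|D\|$ for every $j$ \citep[Section 7.3]{horn2013}. With $j=d$ and $j=d+1$, it gives
\begin{equation}\label{eq:weyl}
\wh\lambda_d\ge\tau_{\min}/2,\qquad \|\wh B\hT\|=\wh\lambda_{d+1}^{1/2}\le\|D\|\lesssim\eta.
\end{equation}

\medskip
{\sc Step 2 (The first term).} Expand $v$ in the eigenvectors $\wh\nu_k$ and keep only the first $d$ coordinates. This shows that $\wh\lambda_d\|z\|\le\|\wh B^\top\wh Bv\|$. Since $Bv=0$, we have $\wh Bv=Dv$, and so
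\begin{equation}\label{eq:z}
\wh\lambda_d\|z\|\le\|B^\top Dv+D^\top Dv\|\lesssim\delta+\eta^2
\end{equation}
by \eqref{eq:three}. Hence $\|\wh BMz\|\lesssim\delta+\eta^2$.

\medskip
{\sc Step 3 (The second term).} Since $\Se w^*=B^\top a$ and $B=\wh B-D$,
\[
\hT^\top\hSe w^*=\hT^\top(\hSe-\Se)w^*+(\wh B\hT-D\hT)^\top a.
\]
By \eqref{eq:pop}, \eqref{eq:three} and \eqref{eq:weyl}, this vector has norm $\lesssim\eta$. The three factors in the second term of \eqref{eq:id} therefore have norms $\lesssim\eta$, $\lesssim1$ and $\lesssim\eta$, and their product has norm $\lesssim\eta^2$. Adding the bound of Step 2 proves the theorem. \qed

\setcounter{section}{3}\setcounter{equation}{0}
\section*{Appendix C: A Useful Lemma}

\begin{lemma}\label{lem}
Assume (C1), and let $\wh S=N^{-1}\sum_iV_iV_i^\top$ and $S=E(\wh S)$. Let $\mL\subset\mR^{p+K+1}$ be a nonrandom subspace of dimension $m\ge1$, and let $t\ge0$ satisfy $3m+t\le N$. With probability at least $1-2e^{-t}$,
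\[
|x^\top(\wh S-S)y|\le4\Csub^2\sqrt{\frac{3m+t}{N}}\;\|x\|\,\|y\|\qquad\text{for all }x,y\in\mL.
\]
\end{lemma}

\begin{proof}
Write $A=\wh S-S$ and $r=\sqrt{(3m+t)/N}\le1$. Fix a unit vector $u$ and let $\xi_i=(u^\top V_i)^2/\Csub^2$, so that $Ee^{\xi_i}\le2$. For $|s|\le1$, the power series gives $e^{s\xi_i}\le1+s\xi_i+s^2(e^{\xi_i}-1)$. Hence $Ee^{s\xi_i}\le\exp(sE\xi_i+s^2)$. Markov's inequality for $\exp\{\pm r\sum_i(\xi_i-E\xi_i)\}$ then gives
\[
P\big(|u^\top Au|>2r\Csub^2\big)\le2e^{-Nr^2}=2e^{-3m-t}.
\]

Take a maximal set of unit vectors in $\mL$ with pairwise distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so the set has at most $9^m\le e^{3m}$ points. With probability at least $1-2e^{-t}$, every point $u$ of the set satisfies $|u^\top Au|\le2r\Csub^2$.

Let $\rho$ be the maximum of $|x^\top Ay|$ over unit vectors $x,y\in\mL$. As $A$ is symmetric, $\rho=|x^\top Ax|$ for some unit $x\in\mL$. By maximality of the set, one of its points $u$ has $\|x-u\|\le1/4$. Then
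\[
\rho\le|u^\top Au|+|(x-u)^\top A(x+u)|\le2r\Csub^2+\rho/2,
\]
and therefore $\rho\le4r\Csub^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1951)]{anderson1951}
Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. {\it Annals of Mathematical Statistics} {\bf 22}, 327--351.

\bibitem[Cai and Zhang(2018)]{cai2018}
Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. {\it Annals of Statistics} {\bf 46}, 60--89.

\bibitem[Chernozhukov et al.(2018)]{chernozhukov2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econometrics Journal} {\bf 21}, C1--C68.

\bibitem[Cox and Higham(1999)]{cox1999}
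Cox, A. J. and Higham, N. J. (1999). Accuracy and stability of the null space method for solving the equality constrained least squares problem. {\it BIT} {\bf 39}, 34--50.

\bibitem[Davis and Kahan(1970)]{davis1970}
Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. {\it SIAM Journal on Numerical Analysis} {\bf 7}, 1--46.

\bibitem[Horn and Johnson(2013)]{horn2013}
Horn, R. A. and Johnson, C. R. (2013). {\it Matrix Analysis}, 2nd edition. Cambridge University Press.

\bibitem[Izenman(1975)]{izenman1975}
Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. {\it Journal of Multivariate Analysis} {\bf 5}, 248--264.

\bibitem[Liebel and K\"orner(2018)]{liebel2018}
Liebel, L. and K\"orner, M. (2018). Auxiliary tasks in multi-task learning. arXiv:1805.06334.

\bibitem[Liu et al.(2026)]{liu2026}
Liu, M., Jung, C., Li, R., Feng, X. and Zhao, H. (2026). Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739.

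\bibitem[Navon et al.(2020)]{navon2020}
Navon, A., Achituve, I., Maron, H., Chechik, G. and Fetaya, E. (2020). Auxiliary learning by implicit differentiation. arXiv:2007.02693.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). {\it High-Dimensional Probability: An Introduction with Applications in Data Science}. Cambridge University Press.

\bibitem[Wedin(1973)]{wedin1973}
Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. {\it BIT} {\bf 13}, 217--232.

\bibitem[Yan et al.(2025)]{yan2025}
Yan, H., Wang, F., Xia, C. and Wang, H. (2025). Auxiliary learning and its statistical understanding. {\it Statistica Sinica}, doi:10.5705/ss.202024.0310. arXiv:2501.03463.

\end{thebibliography}

\end{document}
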